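# Fully Coupled Monotone FBSΔEs without Domination: Exact Solvability Criteria and LQ Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon fully coupled forward-backward stochastic difference equations (FBSΔEs) with continuous monotone coefficients, assuming neither domination nor Lipschitz continuity. Solvability is required from every initial time and under random translations of the graphs of the coefficients. In this sense we obtain three necessary and sufficient conditions. First, a class of models is uniformly well posed in $L^2$ exactly when a backward recursion of finite-dimensional cones is nonresonant. This contains the domination-monotonicity theorem of Niu, Meng, Li and Tang. Second, for independent bounded noise and deterministic coefficients of arbitrary growth, existence of bounded solutions for all bounded data is characterized by the support functions of the graphs. Third, for deterministic polynomial coefficients and noise with bounded conditional moments of every order, existence for all data with finite moments is equivalent to uniqueness and to a rank test. The results are applied to games that admit no domination.

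## 1. Introduction

Nonlinear backward stochastic differential equations go back to Pardoux and Peng (1990). Coupled with a forward equation, they describe optimality in stochastic control and equilibrium in stochastic games. When decisions are taken at discrete dates, the same role is played by FBSΔEs.

A small example shows what a solvability theory has to distinguish. Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let a continuous nondecreasing function $g$ act on each coordinate. The one-period system
$$x_1=\xi-Jy_1,\qquad y_0=y_1,\qquad y_1=Jx_1+g(x_1)\tag{1}$$
is the equilibrium system of a two-player game of the type in Section 4. Its coefficients are monotone, and it reduces to $Jg(x_1)=\xi$. For $g(t)=t$ the solution is Lipschitz in $\xi$. For $g(t)=t^3$ or $g(t)=\operatorname{arsinh}t$ it exists for all $\xi$ but is not Lipschitz. For $g(t)=\arctan t$ it does not exist when $|\xi|$ is large. Monotonicity alone is therefore insufficient, and existence and stability need different additional conditions.

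We determine these conditions for
$$\begin{cases}
x_{k+1}=b(k,\theta_k)+\sigma(k,\theta_k)w_k,\\
y_k=-f(k+1,\theta_k),\qquad 0\le k<N,\\
x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N).
\end{cases}\tag{2}$$
Here $x_k,y_k\in\mathbb R^n$, $(w_k)$ is a martingale difference sequence, $\mathbb E_k$ is conditional expectation given $w_0,\dots,w_{k-1}$, and
$$\theta_k=(x_k,y'_{k+1},z'_{k+1})=(x_k,\mathbb E_ky_{k+1},\mathbb E_k[y_{k+1}w_k^\top]).$$
We write $\Gamma=(f,b,\sigma)$.

In continuous time, monotonicity and continuation were introduced by Hu and Peng (1995) and developed by Peng and Wu (1999). Yu (2022) formulated the domination-monotonicity conditions. Nonlinear variants appear in Wu (2026), and a cocoercivity condition in Meynard (2026, Lemma A.1). For scalar equations, Ma et al. (2015) weakened monotonicity by a different method.

In discrete time, exact criteria are known for linear systems (Xu et al., 2018; Ji and Liu, 2019). Ji and Liu also treated nonlinear systems under classical monotonicity. Our starting point is the main theorem of Niu et al. (2024). It gives unique solvability of (2), with two estimates, under Lipschitz continuity and domination-monotonicity. Related results cover infinite horizons (Ma et al., 2025), law-delay (Wang, 2026) and mean-field coupling (Zheng et al., 2026). Chen and Zhang (2026) replace monotonicity by a large discount. These nonlinear discrete-time results assume Lipschitz coefficients and give sufficient conditions.

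This paper keeps the finite-horizon system (2) and plain monotonicity. It differs from the earlier work as follows.

- **(i)** Theorem 1 replaces Lipschitz continuity and domination by a condition that is necessary and sufficient for uniform well-posedness of a class of models, from all initial times and under all $L^2$ translations. With deterministic coefficients and independent noise, the class may consist of one equation. Corollary 1 recovers the theorem of Niu et al. and gives cases with no domination.
- **(ii)** Theorem 2 characterizes existence for bounded data when the coefficients are deterministic and the noise is independent and bounded. It allows arbitrary growth, nonuniqueness and failure of Lipschitz stability.
- **(iii)** Theorem 3 is a Fredholm alternative for deterministic monotone polynomial coefficients of any degree. Its moment assumption allows Gaussian noise.

Several ideas come from elsewhere. We use the parametrization of monotone graphs by Minty (1962) and the approximation of nonexpansive maps by contractions (Browder, 1967). In finite dimensions, Kummer (1991) characterized Lipschitz invertibility by limits of secants. Describing ranges by behaviour at infinity follows Brezis and Haraux (1976) and Brezis and Nirenberg (1978). Backward recession arguments are used in convex stochastic programming by Pennanen and Perkkiö (2012). Theorem 3 resembles the fact that injective polynomial self-maps of $\mathbb R^n$ are surjective (Białynicki-Birula and Rosenlicht, 1962), which we do not use.

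Section 2 fixes notation and constructs approximate solutions. Section 3 states and proves the three criteria. Section 4 treats games, and Section 5 concludes.

## 2. Notations and Preliminaries

Let $w_0,\dots,w_{N-1}$ be $\mathbb R^d$-valued. Let $\mathcal G_k$ be the completion of $\sigma(w_0,\dots,w_{k-1})$, with $\mathcal G_{-1}=\mathcal G_0$ trivial. We assume $\mathbb E_kw_k=0$ and $\mathbb E_k[w_kw_k^\top]=I$. Put $W_k=(1,w_k^\top)^\top$, so that $\mathbb E_k[W_kW_k^\top]=I$.

All processes are adapted to $(\mathcal G_k)$. Matrices carry the Frobenius norm, and $\|\zeta\|^2=\mathbb E\sum_k|\zeta_k|^2$. We write $L^{\infty-}=\bigcap_{p<\infty}L^p$. Cones contain $0$ and need not be convex. Constants $K$ may change from line to line.

Collect $(b,\sigma)$ into a matrix $h$ and $(y',z')$ into a matrix $v$. The boundary conditions are treated as two extra stages. At stage $N$ there are no variables $h,v$. At stage $-1$ there are no variables $x,y$ and no noise, and $W_{-1}=1$, $h_{-1}=x_0$, $v_{-1}=y_0$. Missing variables count as zero. At every stage set
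$$u=(x,v),\quad u^*=(y,-h),\quad \zeta=(u,u^*),\quad \zeta^\dagger=(u^*,u),$$
$$q(\zeta)=\langle u,u^*\rangle,\qquad [\zeta,\bar\zeta]=\langle\zeta,\bar\zeta^\dagger\rangle .$$
Then $q(\zeta+\bar\zeta)=q(\zeta)+[\zeta,\bar\zeta]+q(\bar\zeta)$. Define
$$A_{-1}=-\Lambda,\qquad A_k=-\Gamma(k,\cdot)\quad(0\le k<N),\qquad A_N=\Phi,$$
and let $G_k$ be the graph of $A_k$. The following assumption holds throughout.

**Assumption 1.** For each $u$, $A_k(u)$ is $\mathcal G_k$-measurable, and $A_k(0)\in L^2$. Almost surely $A_k$ is continuous and monotone. Monotone means that $q\ge0$ on the set of secants $G_k-G_k$.

This is the monotonicity condition of Niu et al. with both of their coercivity constants equal to zero.

A *trajectory from $m$*, where $-1\le m\le N$, is an $L^2$ process $(\zeta_k)_{m\le k\le N}$ such that
$$x_{k+1}=h_kW_k,\qquad v_k=\mathbb E_k[y_{k+1}W_k^\top],\qquad m\le k<N.$$
For bounded noise we also use *integrable trajectories*, defined with $L^1$ in place of $L^2$. For two trajectories, $\langle v_k,\bar h_k\rangle=\mathbb E_k\langle y_{k+1},\bar x_{k+1}\rangle$. Telescoping gives
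$$\mathbb E_k\sum_{j\ge k}[\zeta_j,\bar\zeta_j]=\langle x_k,\bar y_k\rangle+\langle\bar x_k,y_k\rangle,\qquad \mathbb E_k\sum_{j\ge k}q(\zeta_j)=\langle x_k,y_k\rangle.\tag{3}$$
The first identity also holds for one bounded and one integrable trajectory.

**Problem $P(m,\rho)$.** Given an $L^2$ process $\rho$, find a trajectory $\zeta$ from $m$ with $x_m=0$ and $\zeta_k+\rho_k\in G_k$ for all $k\ge m$.

The datum $\rho$ translates both the arguments and the values of the coefficients. For $m\ge0$, the $x$-component of $\rho_m$ acts as the initial state. Since $|h_k|^2=\mathbb E_k|x_{k+1}|^2$, the $L^2$ solutions of (2) correspond exactly to the solutions of $P(-1,0)$.

We can *normalize* to $A_k(0)=0$ by subtracting $(0,A_k(0))$ from both $G_k$ and $\rho_k$. This changes neither the solutions nor any criterion below. After normalization, $q\ge0$ on $G_k$.

We also use the orthogonal coordinates $t=(u+u^*)/\sqrt2$ and $c=(u-u^*)/\sqrt2$, in which $2q=|t|^2-|c|^2$. By Minty's theorem, $I+A$ is onto for every continuous monotone map $A$ of a Euclidean space. Hence its graph has the form $\{c=T(t)\}$, with $T$ everywhere defined and nonexpansive.

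**Lemma 1.** *Let $\phi\ge0$ be continuous and positively homogeneous of degree one on a closed finite-dimensional cone, with zero set $\mathcal Z$. For every $\varepsilon>0$ there is $K_\varepsilon$ such that $\operatorname{dist}(\zeta,\mathcal Z)\le\varepsilon|\zeta|+K_\varepsilon\phi(\zeta)$ on this cone.*

**Proof.** The unit vectors of the cone at distance at least $\varepsilon$ from $\mathcal Z$ form a compact set, on which $\phi$ is bounded away from zero. ∎

**Lemma 2.** *Assume the normalization, and fix $m$ and $\rho\in L^2$. For $0<\lambda\le1/2$ there is an $L^2$ process $\gamma^\lambda$ with $\gamma_k^\lambda\in G_k$ such that*
$$\zeta^\lambda=\gamma^\lambda+\lambda(\gamma^\lambda)^\dagger-\rho$$
*is a trajectory from $m$ with $x_m=0$. At every stage,*
$$|\zeta^\lambda-\gamma^\lambda|\le2\lambda|\zeta^\lambda|+2|\rho|,\qquad q(\gamma^\lambda)\le q(\zeta^\lambda)+|\zeta^\lambda||\rho|+|\rho|^2.\tag{4}$$
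*Every weak $L^2$ limit of $\zeta^\lambda$ along a sequence $\lambda\to0$ solves $P(m,\rho)$.*

**Proof.** A trajectory with $x_m=0$ is determined by its component $u^*$, which is an arbitrary $L^2$ process. Thus $u=Su^*$ for a bounded linear operator $S$, and $S$ is skew by (3). These trajectories are therefore described by $t=Uc$, where $U=(S+I)(S-I)^{-1}$ is an isometry.

Write $G_k=\{c=T_k(t)\}$, so that $T_k(0)=0$. For fixed $t$, the solution of $u+A_k(u)=\sqrt2\,t$ lies in a given compact set exactly when the residual has infimum zero over a countable dense subset. Hence $T_k(t)$ is $\mathcal G_k$-measurable, and $T=(T_k)$ acts nonexpansively on $L^2$ processes.

If $\rho$ has coordinates $(\rho^t,\rho^c)$, the equation for the $t$-coordinate of $\gamma^\lambda$ is
$$(1+\lambda)t-\rho^t=U\big((1-\lambda)T(t)-\rho^c\big).$$
The contraction principle solves it. The bounds (4) follow from $|\gamma^\lambda|\le2|\zeta^\lambda+\rho|$ and
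$$q(\zeta^\lambda+\rho)=(1+\lambda^2)q(\gamma^\lambda)+\lambda|\gamma^\lambda|^2\ge q(\gamma^\lambda).$$

Suppose $\zeta^\lambda\rightharpoonup\zeta$. Then $\zeta$ is a trajectory with $x_m=0$, and $\|\gamma^\lambda-\zeta^\lambda-\rho\|\to0$. Let $\gamma$ be the graph-valued process with the same $t$-coordinate as $\zeta+\rho$. Monotonicity gives $\mathbb E\sum q(\gamma^\lambda-\gamma)\ge0$. By (3), the map $\zeta'\mapsto\mathbb E\sum q(\zeta'+\rho-\gamma)$ is continuous and affine on trajectories with $x_m=0$. Passing to the limit,
$$0\le\mathbb E\sum q(\zeta+\rho-\gamma)=-\tfrac12\|\zeta+\rho-\gamma\|^2 .$$
Thus $\zeta+\rho=\gamma$. ∎

## 3. FBSΔEs with Nonresonance Conditions

A *class of models* is specified by nonempty sets $\mathfrak A_k$ of continuous monotone maps and nonempty sets $\mathfrak M_k$ of laws with mean zero and identity covariance. A model satisfying Assumption 1 belongs to the class if, almost surely, $A_k\in\mathfrak A_k$ and the conditional law of $w_k$ given $\mathcal G_k$ lies in $\mathfrak M_k$. The set $\mathfrak M_{-1}$ contains only the trivial law. Every model belongs to some class. Singletons describe one equation with deterministic coefficients and independent noise.

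Given closed cones $\mathcal C_{-1},\dots,\mathcal C_N$ in the spaces of the variables $\zeta$, put $\mathcal Z_N=\mathcal C_N$ and define backwards
$$\begin{aligned}
\mathcal R_{k+1}&=\{(x,y):\zeta\in\mathcal Z_{k+1}\},\\
D_k(h,v)&=\inf_{\pi,\eta}\int|W|\operatorname{dist}\big((hW,\eta(w)),\mathcal R_{k+1}\big)\,\pi(dw),\\
\mathcal Z_k&=\{\zeta\in\mathcal C_k:D_k(h,v)=0\}.
\end{aligned}\tag{5}$$
Here $W=(1,w^\top)^\top$. The infimum is over $\pi\in\mathfrak M_k$ and $\eta\in L^2(\pi;\mathbb R^n)$ with $\int\eta W^\top d\pi=v$. The function $D_k$ is positively homogeneous. Replacing $\eta$ by $\eta+(\bar v-v)W$ shows that it is $(1+d)$-Lipschitz. Hence $\mathcal Z_k$ is a closed cone.

**Definition.** Stage $k$ is *nonresonant* if $0$ is the only element of $\mathcal Z_k$ with $x=0$. The family $(\mathcal C_k)$ is nonresonant if every stage is.

At a nonresonant stage, compactness of the unit sphere gives
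$$|\zeta|\le K\big(|x|+\operatorname{dist}(\zeta,\mathcal Z_k)\big)\quad\text{for all }\zeta.\tag{6}$$
In particular, $\mathcal R_k$ is closed and $|y|\le K|x|$ on it.

**Remark 1.** The following facts help to evaluate (5).

(a) If stage $k+1$ is nonresonant and $D_k(0,v)=0$, then $v=0$. Indeed, $|\eta|\le K\operatorname{dist}((0,\eta),\mathcal R_{k+1})$, so $|v|\le KD_k(0,v)$.

(b) Suppose $\mathcal R_{k+1}$ lies in a subspace $\mathcal L$. If $D_k(h,v)=0$, then every pair of corresponding columns of $h$ and $v$ lies in $\mathcal L$, because the $i$th pair equals $\int(hW,\eta)W^i\,d\pi$. If $\mathcal R_{k+1}=\mathcal L$, the converse follows by taking $\eta=vW$. So when all $\mathcal C_k$ are subspaces, all $\mathcal Z_k$ are subspaces, and nonresonance is a rank test independent of the noise laws.

(c) Suppose $\mathfrak M_k=\{\pi\}$ and stage $k+1$ is nonresonant. Then $D_k(h,v)=0$ exactly when $v=\int\eta W^\top d\pi$ for some $\eta$ with $(hW,\eta)\in\mathcal R_{k+1}$ almost everywhere. To see this, take a minimizing sequence $\eta_i$ whose distances tend to zero almost everywhere. The bound $|\eta_i|\le K(|hW|+\operatorname{dist})$ makes $\eta_iW^\top$ uniformly integrable. By Artstein (1979), the limit of the integrals of such a sequence is the integral of a selection of its pointwise limit points. This fact is not needed below.

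We now state the main results. The *secant cones* of a class are
$$\mathcal C_k=\{q=0\}\cap\operatorname{cl}\{\mu^{-1}(\gamma-\bar\gamma):\ \mu>0,\ \gamma,\bar\gamma\in\operatorname{graph}A,\ A\in\mathfrak A_k\}.\tag{7}$$
They record the directions in which monotonicity degenerates. Hats denote differences.

**Theorem 1.** *For any class of models, the following are equivalent.*

*(a) Its secant cones are nonresonant.*

*(b) There is $K$ such that, in every model of the class and for every $m$ and $\rho\in L^2$, Problem $P(m,\rho)$ has a unique solution, and the solutions for two data satisfy $\|\hat\zeta\|\le K\|\hat\rho\|$.*

*In this case, with a constant depending only on the class,*
$$\mathbb E_k\sum_{j\ge k}|\hat\zeta_j|^2\le K\Big(|\hat x_k|^2+\mathbb E_k\sum_{j\ge k}|\hat\rho_j|^2\Big)\quad\text{a.s., for } m\le k\le N.\tag{8}$$

The zero trajectory solves $P(-1,(0,A(0)))$. A solution $\bar\zeta$ of (2) with other coefficients $\bar A$ solves $P(-1,(0,A(\bar u)-\bar A(\bar u)))$ whenever this datum is in $L^2$. Hence (a) gives a unique $L^2$ solution of (2), and
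$$\|\zeta\|\le K\|A(0)\|,\qquad\|\zeta-\bar\zeta\|\le K\|A(\bar u)-\bar A(\bar u)\|.\tag{9}$$
These are the two estimates of Niu et al.

**Corollary 1.** *Let the possibly random maps $A_k$ be monotone and $L$-Lipschitz. Unique solvability, (8) and (9) hold in each of the following cases.*

*(i) $|\hat\Lambda|^2\le-L\langle\hat\Lambda,\hat y\rangle$, and $|\hat h|^2\le-L\langle\hat h,\hat v\rangle$ for arguments with the same $x$.*

*(ii) $|\hat\Phi|^2\le L\langle\hat\Phi,\hat x\rangle$, and $|\hat f|^2\le-L\langle\hat f,\hat x\rangle$ for arguments with the same $v$.*

*(iii) $n=1$.*

*(iv) $|\hat x|^2\le L\langle\hat\Phi,\hat x\rangle$, and $|\hat x|\le L|\hat h|$ for arguments with the same $v$.*

**Remark 2.** For arguments with the same $x$, Case 1 of Niu et al. gives
$$|\hat b|,\ |\hat\sigma|\le\mu^{-1}|B_k\hat y'+C_k\hat z'|,\qquad\langle\hat h,\hat v\rangle\le-\mu|B_k\hat y'+C_k\hat z'|^2,$$
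with analogous bounds for $\Lambda$. This implies (i) once $L\ge2\mu^{-3}$. Their Case 2 implies (ii) in the same way. So Corollary 1 contains their main theorem.

Theorem 1 also covers non-Lipschitz systems. Take $\Phi(x)=x$, $-f=x+y'$, constant $\sigma$ and $b=x-H(y')$, with any continuous monotone $H$. For $0\le k<N$ we have $x=0$ and $y=y'$ on $\mathcal C_k$, and $\mathcal C_N=\{0\}$. By Remark 1(b), every $\mathcal Z_k$ is $\{0\}$.

Existence alone is governed by the support functions
$$s_k(\zeta)=\sup_{\gamma\in G_k}[\gamma,\zeta],$$
which depend only on the closed convex hulls of the graphs.

**Theorem 2.** *Let the coefficients be deterministic, and let the $w_k$ be independent and bounded. The following are equivalent.*

*(a) For every $m$, zero is the only integrable trajectory from $m$ with $x_m=0$ and $\mathbb E\sum_ks_k(\zeta_k)<\infty$.*

*(b) For every $m$ and every bounded $\rho$, Problem $P(m,\rho)$ has a bounded solution.*

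**Corollary 2.** *In the setting of Theorem 2, these conditions hold if $n=1$. They also hold if $-\Lambda$ and all the maps $v\mapsto-(b,\sigma)(k,0,v)$ are gradients. In either case (2) has a bounded solution.*

For polynomial coefficients, with Jacobians $A_k'$, define the subspaces
$$\mathcal N_k=\{(u,u^*):A_k'(a)u=u^*=-A_k'(a)^\top u\ \text{ for all }a\}.$$
Comparing monomials describes each of them by finitely many linear equations.

**Theorem 3.** *Let the coefficients be deterministic polynomials, and let $\mathbb E_k|w_k|^p$ be essentially bounded for all $k$ and all $p<\infty$. The following are equivalent.*

*(a) The family $(\mathcal N_k)$ is nonresonant.*

*(b) Problem $P(m,\rho)$ has a solution for every $m$ and $\rho\in L^{\infty-}$.*

*(c) Problem $P(m,\rho)$ has at most one solution for every $m$ and $\rho\in L^{\infty-}$.*

*In this case these solutions belong to $L^{\infty-}$.*

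### 3.1. Well-posedness

The first lemma turns nonresonance into an error bound for all trajectories.

**Lemma 3.** *Let $(\mathcal C_k)$ be any nonresonant family of closed cones, and let the conditional noise laws lie in the sets $\mathfrak M_k$. Let $1<p\le2$ and $p'=p/(p-1)$. Suppose $\mathbb E_k|W_k|^{p'}\le\kappa$ for all $k$, which holds with $\kappa=1+d$ when $p=2$. Then every trajectory satisfies*
$$\mathbb E_k\sum_{j\ge k}|\zeta_j|^p\le K\Big(|x_k|^p+\mathbb E_k\sum_{j\ge k}\operatorname{dist}(\zeta_j,\mathcal C_j)^p\Big),$$
*where $K$ depends only on the cones, the sets $\mathfrak M_k$, $p$ and $\kappa$.*

**Proof.** Put $\delta_k=\operatorname{dist}(\zeta_k,\mathcal C_k)$, $e_N=\delta_N$ and $e_k=\delta_k+\mathbb E_k[|W_k|e_{k+1}]$. We show by backward induction that for every $\varepsilon>0$ there is $K_\varepsilon$ with
$$\operatorname{dist}(\zeta_k,\mathcal Z_k)\le\varepsilon|x_k|+K_\varepsilon e_k.\tag{10}$$
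This is clear for $k=N$.

Suppose it holds at $k+1$. Once the past is fixed, $y_{k+1}$ is a function of $w_k$. Together with the conditional law of $w_k$, it is admissible in (5). Therefore, for any $\varepsilon'>0$,
$$D_k(h_k,v_k)\le\mathbb E_k\big[|W_k|\operatorname{dist}(\zeta_{k+1},\mathcal Z_{k+1})\big]\le\varepsilon'(1+d)|h_k|+K_{\varepsilon'}e_k .$$
Apply Lemma 1 to $\phi(\zeta)=\operatorname{dist}(\zeta,\mathcal C_k)+D_k(h,v)$, whose zero set is $\mathcal Z_k$. Choosing $\varepsilon'$ small after $\varepsilon$, we obtain
$$\operatorname{dist}(\zeta_k,\mathcal Z_k)\le2\varepsilon|\zeta_k|+K_\varepsilon e_k .$$
Insert (6) and absorb the distance term for small $\varepsilon$. After renaming $\varepsilon$, this is (10).

By (6) and (10), $|\zeta_k|\le K(|x_k|+e_k)$. Hölder's inequality gives $e_k^p\le K\mathbb E_k\sum_{j\ge k}\delta_j^p$, and Jensen's inequality gives $\mathbb E_k|x_{k+1}|^p\le|h_k|^p$. Forward iteration finishes the proof. ∎

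For necessity, secants from different stages must be combined, although (7) may produce them at unrelated scales. The next lemma brings them to a common scale.

**Lemma 4.** *Let $\nu$ belong to the secant cone $\mathcal C_k$, and let $\varepsilon>0$. Some $A\in\mathfrak A_k$, with graph $G$, satisfies $\operatorname{dist}(\lambda\nu,G-G)\le3\varepsilon\lambda$ for all sufficiently small $\lambda>0$.*

**Proof.** Choose a rescaled secant $\nu'=\mu^{-1}(\gamma-\bar\gamma)$ of some $A\in\mathfrak A_k$ with $|\nu'-\nu|\le\varepsilon$ and $2q(\nu')\le\varepsilon^2$. In the coordinates $(t,c)$, write $\nu'=(\tau,\beta)$ and $\bar\gamma=(t_0,T(t_0))$.

The curve $g(s)=T(t_0+s\tau)$ is $|\tau|$-Lipschitz, and $g'$ has mean $\beta$ on $[0,\mu]$. Hence
$$\frac1\mu\int_0^\mu|g'-\beta|^2ds\le|\tau|^2-|\beta|^2=2q(\nu')\le\varepsilon^2 .$$
So $|g'(s_0)-\beta|\le\varepsilon$ at some point $s_0$ of differentiability. The secant $(\lambda\tau,g(s_0+\lambda)-g(s_0))$ then lies within $2\varepsilon\lambda+o(\lambda)$ of $\lambda\nu$. ∎

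**Proof of Theorem 1.** *(a) implies (b).* For two solutions, $\hat\zeta_j+\hat\rho_j$ is a secant of $G_j$. Lemma 1, applied to $\sqrt q$ on the closure in (7), gives
$$\operatorname{dist}(\hat\zeta_j,\mathcal C_j)^2\le\varepsilon|\hat\zeta_j|^2+K_\varepsilon\big(|\hat\rho_j|^2+q(\hat\zeta_j+\hat\rho_j)\big).$$
Let $X=\mathbb E_k\sum_{j\ge k}|\hat\zeta_j|^2$ and $Y=\mathbb E_k\sum_{j\ge k}|\hat\rho_j|^2$. By (3),
$$\mathbb E_k\sum_{j\ge k}q(\hat\zeta_j+\hat\rho_j)\le|\hat x_k|\sqrt X+\sqrt{XY}+Y .$$
Apply Lemma 3 with $p=2$, take $\varepsilon$ small, and use Young's inequality. This proves (8), and hence uniqueness and the estimate in (b).

For existence, normalize. The process $\zeta^\lambda$ of Lemma 2 solves $P(m,\gamma^\lambda-\zeta^\lambda)$, and zero solves $P(m,0)$. By (4),
$$\|\zeta^\lambda\|\le K\big(2\lambda\|\zeta^\lambda\|+2\|\rho\|\big).$$
So $\zeta^\lambda$ stays bounded as $\lambda\to0$, and Lemma 2 provides a solution.

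*(b) implies (a).* Suppose (a) fails, and let $m$ be the largest resonant stage.

*Claim.* Let $k\ge m$, $\zeta^0\in\mathcal Z_k$ and $\varepsilon>0$. There is a noise $(w_k,\dots,w_{N-1})$ with conditional laws in the sets $\mathfrak M_j$, carrying a trajectory $\zeta$ from $k$ and a finitely valued process $\nu$, such that
$$\nu_j\in\mathcal C_j,\qquad\zeta_k=\nu_k=\zeta^0,\qquad\|\zeta-\nu\|\le\varepsilon .$$

The claim is trivial for $k=N$. Suppose it holds at $k+1$, and let $h,v$ be the components of $\zeta^0$. Since $k+1>m$, we have $|y|\le K_0|x|$ on $\mathcal R_{k+1}$ for some $K_0$. Choose $\pi,\eta$ in (5) with integral less than $\delta$. Let $\eta_1$ be the projection of $\eta$ onto the ball of radius $K_0|hW|$. Then
$$|\eta-\eta_1|\le(1+K_0)\operatorname{dist}\big((hW,\eta),\mathcal R_{k+1}\big).$$
Consequently the integral in (5) for $\eta_1$ is $O(\delta)$, and $v_1=\int\eta_1W^\top d\pi=v+O(\delta)$. The distance from $(hW,\eta_1)$ to $\mathcal R_{k+1}$ is at most $(1+K_0)|h||W|$, so its square also has integral $O(\delta)$. These bounds are uniform in $\pi$.

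Put $\eta_2=\eta_1+(v-v_1)W$, so that $\int\eta_2W^\top d\pi=v$. For small $\delta$, the pair $(hW,\eta_2)$ is within $\varepsilon/2$ in $L^2(\pi)$ of a finitely valued function with values in $\mathcal R_{k+1}$. Such a function is obtained by taking the nearest point among sufficiently many terms of a dense sequence.

Lift each of its values to $\mathcal Z_{k+1}$. Draw $w_k$ with law $\pi$. On the event where a given value occurs, continue with the noise and processes supplied at $k+1$ for its lift, with accuracy $\varepsilon/2$. Finally, in $\zeta$, overwrite $(x_{k+1},y_{k+1})$ by $(hW_k,\eta_2(w_k))$. The later trajectory relations do not involve this pair, so the claim follows.

Apply the claim to a unit vector $\zeta^0\in\mathcal Z_m$ with $x=0$. Before stage $m$, use any admissible deterministic coefficients and any admissible independent noise. For $j\ge m$, on each level set of $\nu_j$, use a coefficient supplied by Lemma 4. This defines a model of the class.

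Only finitely many values occur. So, with a suitable accuracy in Lemma 4 and one small $\lambda$, there are bounded graph-valued processes $\gamma,\bar\gamma$ with $\|\gamma-\bar\gamma-\lambda\nu\|\le\varepsilon\lambda$. Now $\lambda\zeta$ solves $P(m,\gamma-\lambda\zeta)$ and zero solves $P(m,\bar\gamma)$. Thus (b) gives
$$\lambda\le\|\lambda\zeta\|\le K\|\gamma-\bar\gamma-\lambda\zeta\|\le2K\varepsilon\lambda ,$$
which is false for small $\varepsilon$. ∎

**Proof of Corollary 1.** Take the class of all monotone $L$-Lipschitz maps satisfying the chosen condition, with all noise laws. On $\mathcal C_k$ we have $|u^*|\le L|u|$. It therefore suffices to show that $x=0$ implies $v=0$ on $\mathcal Z_k$.

(i) Let $\zeta\in\mathcal C_k$ have $x=0$. In the secants approximating $\zeta$, make the two $x$-arguments equal. By Lipschitz continuity, the limit is unchanged. Hence $|h|^2\le Lq(\zeta)=0$. Remark 1(a) and backward induction give nonresonance.

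(ii) and (iii) In both cases, $v=0$ implies $y=0$ on $\mathcal C_k$. For (ii), make the $v$-arguments equal as above. For (iii), use $xy=q(\zeta)=0$ and $|y|\le L|x|$. Remark 1(b) and backward induction then give $v=0$ and $y=0$ on every $\mathcal Z_k$.

(iv) Here $\mathcal Z_N=\{0\}$. If $\mathcal Z_{k+1}=\{0\}$, then $h=v=0$ on $\mathcal Z_k$. Making the $v$-arguments equal gives $|x|\le L|h|=0$. So $\mathcal Z_k=\{0\}$. ∎

### 3.2. Existence under arbitrary growth

Assume the setting of Theorem 2, and normalize. Put
$$s_k^r(\zeta)=\sup\{[\gamma,\zeta]:\gamma\in G_k,\ |\gamma|\le r\}.$$
This function is nonnegative, sublinear and $r$-Lipschitz, and it increases to $s_k$ as $r\to\infty$. Monotonicity says that $[\bar\gamma,\gamma]\le q(\gamma)+q(\bar\gamma)$ on $G_k$. Hence
$$s_k^r(\gamma)\le q(\gamma)+r^2,\qquad\gamma\in G_k.\tag{11}$$

**Lemma 5.** *Assume Theorem 2(a). For every $k$ and $M>0$ there is $r\ge1$ such that every integrable trajectory from $k$ satisfies*
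$$M\,\mathbb E_k\sum_{j\ge k}|\zeta_j|\le\mathbb E_k\sum_{j\ge k}s_j^r(\zeta_j)+r|x_k|.$$

**Proof.** We use backward induction and assume the assertion at all later stages. By independence and Fubini's theorem, it suffices to treat trajectories depending only on $w_k,\dots,w_{N-1}$. For these, $\zeta_k$ is deterministic. If the assertion fails, homogeneity gives such trajectories $\zeta^i$, $i\ge1$, with
$$\mathbb E\sum_{j\ge k}|\zeta_j^i|=1,\qquad\mathbb E\sum_{j\ge k}s_j^i(\zeta_j^i)+i|x_k^i|<M.\tag{12}$$

We first show that each sequence $(\zeta_j^i)_i$ is uniformly integrable. For $j=k$ it is bounded. For $j>k$ and any $M'$, the induction hypothesis gives $r'$ such that, for $i\ge r'$,
$$|\zeta_j^i|\le\frac1{M'}\mathbb E_j\sum_{l\ge j}s_l^i(\zeta_l^i)+\frac{r'}{M'}|W_{j-1}||\zeta_{j-1}^i|.$$
The first term has expectation at most $M/M'$. The second is uniformly integrable if $(\zeta^i_{j-1})_i$ is, because the noise is bounded. Since $M'$ is arbitrary, uniform integrability passes from $j-1$ to $j$.

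By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$. Its limit $\zeta$ is an integrable trajectory with $x_k=0$. Weak lower semicontinuity and (12) give $\mathbb E\sum s_j^r(\zeta_j)\le M$ for every $r$. Hence $\mathbb E\sum s_j(\zeta_j)\le M$, and $\zeta=0$ by (a).

The deterministic vectors $\zeta_k^i$ therefore tend to zero. For $k=N$ this contradicts (12). For $k<N$ it implies $x_{k+1}^i\to0$ uniformly. The induction hypothesis at $k+1$, with $2M$, then gives $\mathbb E\sum_{j>k}|\zeta_j^i|\le\frac12+o(1)$. This again contradicts (12). ∎

**Proof of Theorem 2.** Assume (a), let $\rho$ be bounded, and take $\zeta=\zeta^\lambda$ from Lemma 2. Fix $k$. Suppose that $|x_k|\le a$ for all small $\lambda$, where the constant $a$ also bounds every $|\rho_j|$. Choose $r$ in Lemma 5 for $M=2a+2$. By (4) and (11),
$$s_j^r(\zeta_j)\le q(\zeta_j)+(a+2r\lambda)|\zeta_j|+(a+r)^2 .$$
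Let $X=\mathbb E_k\sum_{j\ge k}|\zeta_j|$. By (3), $\mathbb E_k\sum_{j\ge k}q(\zeta_j)\le aX$. For $\lambda\le1/(2r)$, Lemma 5 thus yields
$$|\zeta_k|\le X\le(N+2)(a+r)^2+ra .$$
This bounds $x_{k+1}=h_kW_k$ as well. Starting from $x_m=0$, forward induction bounds $\zeta^\lambda$ in $L^\infty$, uniformly for small $\lambda$. Lemma 2 gives a bounded solution.

Conversely, assume (b). Let $\nu$ be an integrable trajectory from $m$ with $x_m=0$ and $\mathbb E\sum s_k(\nu_k)<\infty$. For $a>0$ take $\rho_k=a\nu_k^\dagger/|\nu_k|$, with $\rho_k=0$ where $\nu_k=0$. Let $\zeta$ be a bounded solution of $P(m,\rho)$. By (3),
$$a\,\mathbb E\sum|\nu_k|=\mathbb E\sum[\zeta_k+\rho_k,\nu_k]\le\mathbb E\sum s_k(\nu_k).$$
Letting $a\to\infty$ gives $\nu=0$. ∎

**Proof of Corollary 2.** Suppose $s_k(u,u^*)<\infty$. Since $A_k$ is everywhere defined, $u=0$ implies $u^*=0$. Testing with $(tu,A_k(tu))$ and letting $t\to\infty$ gives $q(u,u^*)\le0$.

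Let $\zeta$ be an integrable trajectory with $x_m=0$ and $\mathbb E\sum s_k(\zeta_k)<\infty$. We have $\langle x_N,y_N\rangle=q(\zeta_N)$ and
$$\langle x_k,y_k\rangle=q(\zeta_k)+\mathbb E_k\langle x_{k+1},y_{k+1}\rangle .$$
The conditional expectation exists because $|x_{k+1}|\le K|h_k|$. Backward induction gives $\langle x_k,y_k\rangle\le0$. Forward induction from $x_m=0$ then gives $\langle x_k,y_k\rangle=q(\zeta_k)=0$ for all $k$.

Let $n=1$. If $v_k=0$, then $y_k=0$ both on $\{x_k\ne0\}$ and on $\{x_k=0\}$, and so $v_{k-1}=0$. Thus all $v_k$ vanish. Forward induction from $x_m=0$ gives $\zeta=0$.

In the gradient case, suppose $x_k=0$ with $k<N$. Write the given monotone gradient as $\nabla g$, with $g$ convex. Fix a sample point, and put $v=v_k$, $h=h_k$ and $s=s_k(\zeta_k)$. Then $\langle v,h\rangle=0$, and the definition of $s_k$ gives
$$\langle\nabla g(a+tv),v\rangle\le s+\langle a,h\rangle\quad\text{for all }a,t.$$
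Integrating in $t>0$ and using convexity,
$$g(0)+\langle\nabla g(0),a+tv\rangle\le g(a+tv)\le g(a)+t(s+\langle a,h\rangle).$$
Hence $\langle\nabla g(0),v\rangle\le s+\langle a,h\rangle$ for every $a$, which forces $h=0$. So all $x_k$ and $h_k$ vanish. Backward induction gives $\zeta=0$. ∎

**Remark 3.** With unbounded noise, condition (a) does not guarantee even an integrable solution. Precede (1) by the stage $x_0=0$, $x_1=x_0+(w_0,0)^\top$, $y_0=\mathbb E y_1$, with $w_0$ standard Gaussian. Take $g^{-1}(t)=\sinh(t^3)$. Since $g$ is onto and has sublinear growth, $s_2$ is finite only at zero. The functions $s_0,s_1$ are finite only on the graphs of the skew linear parts of $A_0,A_1$. Backward induction gives (a). But $Jg(x_2)=x_1$ makes $x_2$ nonintegrable.

### 3.3. Polynomial coefficients

**Lemma 6.** *Let $A$ be a monotone polynomial map with $A(0)=0$. Let $G$ be its graph and $\mathcal N$ the associated subspace.*

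*(i) $G+\mathcal N=G$, and $[\gamma,\nu]=q(\nu)=0$ for $\gamma\in G$, $\nu\in\mathcal N$.*

*(ii) Every secant $\nu\in G-G$ with $q(\nu)=0$ lies in $\mathcal N$.*

*(iii) There are $p\in(1,2]$ and $K$ such that $\operatorname{dist}(\gamma,\mathcal N)^p\le K(1+q(\gamma))$ on $G$.*

**Proof.** For $\nu=(u,u^*)$ put $\phi(a)=\langle A(a),u\rangle+\langle a,u^*\rangle$. If $\nu\in\mathcal N$, then $A(a+tu)=A(a)+tu^*$ and $\nabla\phi=0$. Since $\phi(0)=0$ and $\nu\in G$, this proves (i).

Next we show that
$$q(\nu)=0\ \text{ and }\ \sup_{\gamma\in G}[\gamma,\nu]<\infty\quad\Longrightarrow\quad\nu\in\mathcal N.\tag{13}$$
The polynomial $t\mapsto\phi(a+tu)$ is nondecreasing and bounded above, so it is constant. Thus $\langle A'(a)u,u\rangle=0$. Because $A'+A'^\top$ is positive semidefinite,
$$A'(a)u=-A'(a)^\top u=u^*-\nabla\phi(a).$$
The gradient $\nabla\phi$ is invariant under translation along $u$. Therefore $A(a+tu)=A(a)+t(u^*-\nabla\phi(a))$, and
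$$A'(a+tu)=A'(a)-t\nabla^2\phi(a).$$
The left side has positive semidefinite symmetric part for every real $t$, so $\nabla^2\phi=0$. Being affine and bounded above, $\phi$ is constant. This proves (13).

For (ii), write $\nu=\gamma_1-\gamma_0$. In the coordinates $(t,c)$, the equality $q(\nu)=0$ means that $T$ preserves the distance between the two points. By equality in the triangle inequality, $T$ is affine between them. Hence $\gamma_0+s\nu\in G$ for $0\le s\le1$, and then for all real $s$ because $A$ is polynomial. For any $\gamma\in G$,
$$0\le q(\gamma-\gamma_0-s\nu)=q(\gamma-\gamma_0)-s[\gamma-\gamma_0,\nu].$$
So $[\gamma,\nu]$ is constant on $G$, and (13) applies.

For (iii), orthogonal projection onto $\mathcal N^\perp$ maps $G$ into $G'=G\cap\mathcal N^\perp$ and preserves $q$, by (i). It suffices to bound $|\gamma|^p$ on $G'$, and we may assume that $G'$ is unbounded. Set
$$\psi(r)=\inf\{q(\gamma)/|\gamma|:\gamma\in G',\ |\gamma|\ge r\}.$$
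Suppose this nondecreasing function is bounded. Then there are $\gamma_i\in G'$ with $|\gamma_i|\to\infty$, $q(\gamma_i)\le K|\gamma_i|$ and $\gamma_i/|\gamma_i|\to\nu\in\mathcal N^\perp$. We have $q(\nu)=0$. The inequality $[\gamma,\gamma_i]\le q(\gamma)+q(\gamma_i)$ gives $[\gamma,\nu]\le K$ on $G$. By (13) the unit vector $\nu$ lies in $\mathcal N$, a contradiction.

Thus $\psi(r)\to\infty$. By the Tarski–Seidenberg theorem, $\psi$ is semialgebraic. A semialgebraic function of one variable that is eventually positive is asymptotic to $c_0r^\beta$, with $c_0>0$ and $\beta\in\mathbb Q$ (see Bochnak et al., 1998). Here $\beta>0$, and $p=\min(1+\beta,2)$ works. ∎

**Proof of Theorem 3.** Normalize, and assume (a). The difference of two solutions of the same problem consists of secants, and $\mathbb E\sum q(\hat\zeta_k)=0$ by (3). By Lemma 6(ii), $\hat\zeta_k\in\mathcal N_k$. Lemma 3 gives $\hat\zeta=0$, which proves (c).

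Choose $p>1$ so that Lemma 6(iii) holds at every stage. For the processes $\zeta=\zeta^\lambda$ and $\gamma=\gamma^\lambda$ of Lemma 2, (3) and (4) give
$$\operatorname{dist}(\zeta_j,\mathcal N_j)^p\le K\big(1+\lambda^p|\zeta_j|^p+|\rho_j|^p+q(\gamma_j)\big),$$
$$\mathbb E_k\sum_{j\ge k}q(\gamma_j)\le|x_k||y_k|+\mathbb E_k\sum_{j\ge k}\big(|\zeta_j||\rho_j|+|\rho_j|^2\big).$$
Insert these bounds in Lemma 3. Its left side is finite because $p\le2$. For small $\lambda$, Young's inequality and absorption yield
$$|\zeta_k|^p\le\mathbb E_k\sum_{j\ge k}|\zeta_j|^p\le K\Big(1+|x_k|^{p'}+\mathbb E_k\sum_{j\ge k}|\rho_j|^{p'}\Big).$$
We have $x_m=0$ and $x_{k+1}=h_kW_k$. Forward induction therefore bounds every moment of $\zeta^\lambda$, uniformly in small $\lambda$. Lemma 2 gives a solution, and it inherits these bounds. This proves (b) and the last assertion.

Now suppose (a) fails. Choose $m$ and a nonzero $\nu_m\in\mathcal Z_m$ with $x=0$. By Remark 1(b), all $\mathcal Z_k$ and $\mathcal R_k$ are subspaces. Let $\ell_k:\mathcal R_k\to\mathcal Z_k$ be a linear right inverse of the projection. With $h_k,v_k$ the components of $\nu_k$, define
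$$\nu_{k+1}=\ell_{k+1}(h_kW_k,v_kW_k).$$
The argument lies in $\mathcal R_{k+1}$ by Remark 1(b). This produces a nonzero trajectory $\nu\in L^{\infty-}$ with $\nu_k\in\mathcal N_k\subset G_k$.

Both $0$ and $\nu$ solve $P(m,0)$, so (c) fails. If $\zeta$ solved $P(m,\nu^\dagger)$, Lemma 6(i) and (3) would give
$$0=\mathbb E\sum[\zeta_k+\nu_k^\dagger,\nu_k]=\|\nu\|^2 .$$
So (b) fails as well. ∎

## 4. Applications in Linear Quadratic and Polynomial Games

Consider $n$ players with state
$$x_{k+1}=x_k+\alpha_k+\Sigma w_k,\qquad x_0=\xi,$$
where $\Sigma$ is a constant matrix. Player $i$ chooses the adapted scalar process $\alpha^i$. For a matrix $R$, write $R_i[a]=\frac12R_{ii}(a^i)^2+\sum_{j\ne i}R_{ij}a^ia^j$. Player $i$ minimizes
$$\mathcal J_i(\alpha)=\mathbb E\Big[g_i(x_N)+\sum_{k=0}^{N-1}\big(Q_i[x_k]+R_i[\alpha_k]\big)\Big].$$

**Problem (G).** Find an open-loop Nash equilibrium.

**Assumption 2.** The matrices $Q+Q^\top$ and $R+R^\top$ are positive semidefinite, and $R$ is invertible. The $g_i$ are polynomials, the map $\Phi=(\partial_ig_i)_{i\le n}$ is monotone, and $\Phi'+\Phi'^\top$ is positive definite at one point.

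The Hamiltonian system is
$$\begin{cases}
x_{k+1}=x_k-R^{-1}\mathbb E_ky_{k+1}+\Sigma w_k,&x_0=\xi,\\
y_k=\mathbb E_ky_{k+1}+Qx_k,&y_N=\Phi(x_N).
\end{cases}\tag{14}$$

**Theorem 4.** *Under Assumption 2, Problem (G) has a unique equilibrium in each of the following cases.*

*(i) The $g_i$ are quadratic and the controls range over $L^2$.*

*(ii) The noise satisfies the moment assumption of Theorem 3 and the controls range over $L^{\infty-}$.*

*The equilibrium is $\alpha_k=-R^{-1}\mathbb E_ky_{k+1}$, where $(x,y)$ solves (14).*

**Proof.** We have $Q_{ii},R_{ii}\ge0$ and $\partial_i^2g_i\ge0$, so $\mathcal J_i$ is convex in $\alpha^i$. Given $\alpha$, define $y$ by the second line of (14). The derivative of $\mathcal J_i$ in a direction $\beta$ of player $i$ is
$$\mathbb E\sum_k\beta_k\,(R\alpha_k+\mathbb E_ky_{k+1})^i .$$
Hence equilibria correspond exactly to solutions of (14) in the chosen space.

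On a secant at a running stage,
$$q=\langle Q\hat x,\hat x\rangle+\langle R^{-1}\hat y',\hat y'\rangle\ge0,\tag{15}$$
so Assumption 1 holds. In case (i), $\Phi$ is affine and strongly monotone, and Corollary 1(iv) applies.

In case (ii), $\mathcal N_N=\{0\}$. If $\mathcal Z_{k+1}=\{0\}$, then $h=v=0$ on $\mathcal Z_k$. For $k\ge0$, elements of $\mathcal N_k$ satisfy $h=(x-R^{-1}y',0)$ and $y=y'+Qx$, so $x=y=0$. Thus every $\mathcal Z_k$ is $\{0\}$, and Theorem 3 applies. ∎

**Remark 4.** Let $R$ and $Q\ne0$ be skew-symmetric, which makes the running costs zero-sum. Then (15) vanishes identically. Case 1 of the domination-monotonicity conditions would force $b$ to be independent of $y'$, and Case 2 would force $f$ to be independent of $x$. Both conclusions are false here. So even the LQ case of Theorem 4 goes beyond those conditions.

## 5. Conclusion

For finite-horizon monotone FBSΔEs, domination is one way of excluding resonance, and nonresonance is the exact requirement. Secant cones decide uniform Lipschitz well-posedness of a class of models. For deterministic coefficients, support functions decide existence under independent bounded noise, and a rank test decides existence and uniqueness for polynomial systems under the moment assumption. The necessity statements concern all initial times and all admissible translations, rather than one fixed datum. The constants come from compactness and are not explicit. Their dependence on the horizon, and versions with mean-field coupling or infinite horizon, are left for future work.
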